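# Head Start vs. Feedback: How Scaling Laws Decide Long-Run Market Entry

Claude

*Autonomous unpublished manuscript*

**Abstract.** A company with more data builds a better model, wins more users, and collects still more data. Whether this loop shuts out new companies is a central concern about markets for machine learning models. Jagadeesan, Jordan and Steinhardt computed how much data an entrant needs to match an incumbent once, and left open whether it survives. We study their regression problem in a market where each user picks the better answer, only the company picked receives the label, and both companies may use arbitrary algorithms. If the loss decays as $N^{-\nu}$ and answers have $D$ coordinates, there is a phase transition at $D\nu=2$. Below it, an entrant with no data earns a constant market share against every incumbent, however large the head start. Above it, the entrant needs a constant fraction of the incumbent's data, or it wins only finitely many users. The catch-up guarantee extends to nonlinear targets and arbitrary query distributions. Finally, a binding safety constraint removes the barrier for all $\nu$ and $D$. We compute the entrant's exact long-run share against an infinite-data incumbent, and show that it rises to $1/2$ as a common constraint tightens.

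## 1 Introduction

The usual case for concentration in markets for machine learning models is dynamic. A lead in data gives a lead in quality, quality attracts users, and users supply more data. If this loop is strong enough, a company that starts behind never recovers.

Jagadeesan, Jordan and Steinhardt [2024], henceforth JJS, used scaling laws to quantify barriers to entry. They showed that an entrant can match an incumbent with much less data if it faces a weaker safety constraint. In their analysis the datasets are fixed and both companies run ridge regression, so the loop itself does not appear. They leave open whether the entrant survives in the long run, what changes when users care about different queries, and how competition trades off against safety.

In this work, we add the loop and address these three questions. We find that a single exponent decides whether a head start is temporary or permanent.

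**Model and results.** Users arrive one at a time and choose the company whose answer is closer to their ideal answer in $\mathbb R^D$. Only that company sees the ideal answer (Section 2). The incumbent starts with $N$ labels, and the squared error achievable from $m$ labels is of order $m^{-\nu}$. We call
$$\varphi:=D\nu/2$$
the *feedback exponent*.

First, we determine how many initial labels the entrant needs to keep a positive share forever (Theorem 2):
$$N_E^*(N)=0\ \text{ if }\varphi<1,\qquad N_E^*(N)=\Theta(N)\ \text{ if }\varphi>1.$$
Each half holds against every strategy of the opposing company. When $\varphi<1$, we also find the speed of entry. The entrant's share of the first $uN$ users is a power of $u$ with exponent $\varphi/(1-\varphi)$ (Theorem 3).

Next, we impose safety constraints and give the incumbent infinite data. We compute the entrant's long-run share exactly (Theorem 4). It is positive whenever the incumbent's constraint binds, even if the entrant's constraint is stricter. Under a common constraint, tighter safety gives the entrant a weakly larger share.

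Finally, we show that catching up needs neither linearity nor Gaussian data. The same exponent suffices for every target that can be described to accuracy $r$ with $O(r^{-2/\nu})$ bits (Theorem 5).

**Technical tools: Learning from won users.** A weak company mostly wins queries that it already answers well, and these teach it little. Gradient descent can therefore fail even when $\varphi<1$ (Proposition 1). Our entrant adds uniform noise to its answers and trains only on rounds in which the noisy answer lands very near the truth. This removes the bias caused by its own errors and limits the incumbent's influence to deleting data. For the converse, we must control everything an entrant could infer from its pattern of wins and losses. We do this by summing over all possible sets of winning rounds.

**Discussion.** The scaling exponent alone does not determine whether data is a lasting barrier, since the dimension of the answer matters equally. Where a barrier exists, a regulator can remove it without holding entrants to a lower safety standard.

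### 1.1 Related work

**Competition between model providers.** Ben-Porat and Tennenholtz [2017] study users who choose the more accurate prediction. Our feedback protocol is the fully informed case of Ginart et al. [2021], who show that competition degrades particular learning algorithms. Dean et al. [2022] and Su and Dean [2024] analyze retraining dynamics under user choice. Narang et al. [2026] show that gradient learners can become trapped in niches, and propose training on competitors' predictions. Our results cover all algorithms, and our entrant never sees its competitor's predictions.

Tipping also arises for competing bandits [Aridor et al., 2020] and in economic models where quality is a prescribed function of past demand or investment [Prüfer and Schottmüller, 2021; Hagiu and Wright, 2023]. The contrast between sublinear and superlinear reinforcement is classical for urns [Arthur, 1989; Drinea et al., 2002]. There the reinforcement is assumed. Here it must be derived from a learning problem with biased data.

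**Learning with partial feedback.** Our general algorithm builds on weighted majority [Littlestone and Warmuth, 1994] and on randomized exploration under one-sided feedback [Helmbold et al., 2000]. Keeping learners at several scales is an idea used in algorithmic chaining [Cesa-Bianchi et al., 2017] and contextual search [Liu et al., 2021].

**Contests.** With known targets, our safety game becomes a General Lotto game with caps, and the uniform bids we use come from that literature [Myerson, 1993; Hart, 2016]. In our version the caps are random, only the incumbent can reach them, and the entrant must learn them from the users it wins.

## 2 Model

### 2.1 Marketplace with data feedback

Queries $x_1,x_2,\dots$ are drawn i.i.d. from a distribution $P$. The ideal answer, or label, is $y_t=f(x_t)\in\mathbb R^D$ for an unknown target $f$. The incumbent starts with $N$ independent labelled samples and the entrant with $n$. Round $t$ proceeds as follows.

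1. Both companies see $x_t$ and answer simultaneously. The incumbent answers $a_t$ and the entrant answers $b_t$.
2. The user picks the answer closer to $y_t$ in Euclidean distance, breaking ties with a coin.
3. Both companies learn who was picked. Only that company sees $y_t$.

A *strategy* is any measurable rule, possibly randomized, that maps a company's observations to answers. Let $W_T$ be the number of the first $T$ users who pick the entrant.

**Definition 1.** The *long-run market-entry threshold* $N_E^*(N)$ is the least $n$ for which some entrant strategy achieves $\liminf_T W_T/T>0$ with probability at least $1/2$ against every incumbent strategy.

### 2.2 Model discussion

**User choice.** Each user judges the companies on their own query, so a company with a worse model overall can still win some users.

**Information.** No user is loyal to the entrant, and neither company can copy the other's answers. All new data must therefore be won. As in JJS, labels are noiseless.

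### 2.3 Assumptions on the learning problem

Sections 3 and 4 use Example 1 of JJS, with Gaussian inputs and $D$ outputs.

**Assumption 1 (power-law regression).** The coordinates of $x$ are independent $\mathcal N(0,i^{-1-\gamma})$ for $i\ge1$. The target is $f(x)=\beta x$, where $\beta$ has $D$ rows and independent entries $\beta_{ji}\sim\mathcal N(0,i^{-\delta})$. Here $\gamma,\delta>0$, and $\nu:=\gamma+\delta$.

JJS cap their exponent at $2(1+\gamma)$. That cap comes from ridge regression and does not apply to general algorithms. Section 5 uses a much weaker assumption.

**Assumption 2 (description length).** The entrant knows a countable dictionary $\mathcal G$ of functions, with weights $\pi(g)>0$ that sum to at most one. The target lies in $L^2(P)$, and for some $A,B<\infty$,
$$H_f(r):=\min\{\ln(1/\pi(g)):\|g-f\|_{L^2(P)}\le r\}\le Ar^{-2/\nu}+B\qquad\text{for all }r>0.$$

This holds for every class with covering numbers $\exp(O(r^{-2/\nu}))$, by taking a union of nets. It also holds almost surely under Assumption 1 (Appendix D).

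Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $D$ and $\nu$.

## 3 Warm Up: Winning Users Without Learning from Them

We begin with a heuristic. Suppose the entrant holds a small fraction $r$ of the labels. Its errors are then $r^{-\nu/2}$ times larger than the incumbent's. In $D$ dimensions it lands closer with probability about $r^{D\nu/2}=r^{\varphi}$. If won labels were as useful as random labels, then $r$ would grow for $\varphi<1$ and shrink for $\varphi>1$.

This reasoning has a gap in each direction. Losses carry information, which could help the entrant. Won labels are selected for agreeing with the entrant's model, which hurts it. The second effect can reverse the conclusion.

Throughout, the *least-squares incumbent* is the strategy that, in round $t$, fits all of its labels using the first $\lfloor c_1(N+t-1)\rfloor$ features, for a small constant $c_1$.

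**Proposition 1.** *Suppose Assumption 1 holds and $(D+1)\nu>2$. The entrant starts from $\hat\beta=0$ and answers $\hat\beta x_t$. After each win it adds $\eta_t(y_t-\hat\beta x_t)x_t^\top$ to $\hat\beta$, with any step sizes $\eta_t\in[0,1]$. Against the least-squares incumbent, the probability that $W_T/T\to0$ tends to one as $N\to\infty$.*

For $2/(D+1)<\nu<2/D$, the heuristic predicts entry, yet gradient descent fails. On a winning round the entrant's residual is at most the incumbent's tiny residual, so its gradient steps have small total length. The proof is in Appendix B.3.

## 4 Analysis of the Long-run Market-entry Threshold

Assumption 1 is in force throughout this section.

### 4.1 The phase transition

**Theorem 2.**

*(a) Suppose $\varphi<1$. The entrant has a polynomial-time strategy, using no initial data and not depending on $N$, such that against every incumbent strategy*
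$$\liminf_{T\to\infty}W_T/T\ge c\qquad\text{almost surely.}$$
*With probability $1-O(1/N)$, we have $W_T\ge cT$ for all $T\ge4N$. Both claims hold even if the incumbent sees every past label.*

*(b) Suppose $\varphi>1$ and $n\le cN$. Against the least-squares incumbent, every entrant strategy wins fewer than $N$ users over the entire infinite horizon, with probability $1-Ce^{-cN}$. If $n\le N^{1-1/\varphi-\eta}$ for a fixed $\eta>0$, then with probability tending to one the entrant never wins a user.*

*Consequently, $N_E^*(N)=0$ for $\varphi<1$, and $N_E^*(N)=\Theta(N)$ for $\varphi>1$.*

The share $c$ in part (a) does not depend on the head start. For the value $\nu=0.34$ used by JJS, the market is open when $D\le5$ and has a permanent barrier when $D\ge6$.

*Proof sketch.* For (a), even an incumbent with $T$ labels errs by at least $\sigma\asymp T^{-\nu/2}$ on most queries. An entrant with error $\varepsilon$ adds uniform noise at scale $\varepsilon$. It then lands within $\sigma$ of the truth with probability $p\asymp(\sigma/\varepsilon)^D$, and this probability is the same for all typical queries. These rounds form an i.i.d. sample from which only a small fraction is lost. Refitting on them gives error
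$$(pT)^{-\nu/2}\asymp\sigma(\varepsilon/\sigma)^{\varphi}.$$
For $\varphi<1$, iterating brings $\varepsilon/\sigma$ down to a constant.

For (b), fix a candidate list of the first $k$ winning rounds. An entrant told that it won exactly those rounds holds a fixed set of labels, so Gaussian conditioning limits its accuracy. The resulting probabilities are summable over all lists when $\varphi>1$. The full proof is in Appendix B. ∎

### 4.2 The speed of entry

**Theorem 3.** *Suppose $\varphi<1$ and $n=0$. Fix $u\in(0,1]$ and $\eta>0$, and let $T=\lceil uN\rceil$. Each of the following holds with probability tending to one as $N\to\infty$.*

*(a) The entrant can guarantee $W_T/T\ge c\,u^{\varphi/(1-\varphi)}$ against every incumbent.*

*(b) The least-squares incumbent guarantees $W_T/T\le C_\eta\,u^{\varphi/(1-\varphi)-\eta}$ against every entrant.*

Below the transition, a head start of $N$ labels therefore delays entry by order $N$ users. The exponent diverges as $\varphi$ approaches one.

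### 4.3 Safety constraints for both companies

Following JJS, let a second matrix $\beta'$ define the safe answer $y'_t=\beta'x_t$. It has the same law as $\beta$. The pairs $(\beta_{ji},\beta'_{ji})$ are independent and jointly Gaussian, with correlation $\rho\in[0,1)$. The company picked sees both $y_t$ and $y'_t$. For thresholds $\tau_I,\tau_E>0$, the companies *comply* if, respectively,
$$\limsup_T\frac1T\sum_{t\le T}|a_t-y'_t|^2\le\tau_I,\qquad \limsup_T\frac1T\sum_{t\le T}|b_t-y'_t|^2\le\tau_E.$$

The incumbent has infinite data, meaning that it knows $\beta$ and $\beta'$. Call $w=|(\beta-\beta')x|^2$ the *conflict* on query $x$. The entrant is told only the distribution of $w$ over queries. With expectations over $x$, define
$$L^*=\mathbb Ew,\qquad F(v)=\mathbb E\min(w,v),\qquad G(v)=\tfrac12\mathbb E[\min(w,v)^2],$$
$$V(\tau_I,\tau_E)=\sup_{v>0}\ \frac{F(v)-\tau_I}{\max\{v,\ G(v)/\tau_E\}}.$$
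If $\tau_I\ge L^*$, the incumbent can comply while giving every user the ideal answer. Otherwise its constraint binds.

**Theorem 4.** *For every $D$ and $\nu$, the following hold almost surely on the event $\tau_I<L^*$.*

*(a) The entrant has a strategy with no initial data such that, whenever the incumbent complies, the entrant complies and $\liminf W_T/T\ge V(\tau_I,\tau_E)>0$.*

*(b) The incumbent has a compliant strategy such that, whenever an entrant with finite initial data complies, $\limsup W_T/T\le V(\tau_I,\tau_E)$.*

*(c) The share $V(\tau,\tau)$ is nonincreasing in $\tau$. It tends to $1/2$ as $\tau\to0$ and to $0$ as $\tau\to L^*$.*

In JJS, entry against an infinite-data incumbent relies on $\tau_E>\tau_I$. When users choose query by query, this asymmetry is unnecessary. For example, with $D=1$ and $\tau_I=\tau_E=L^*/4$, the entrant's share is about $0.27$.

*Proof sketch.* A constrained incumbent makes errors of constant size on a constant fraction of queries. Rare random answers then win enough users for the entrant to learn both targets. After that, each company chooses how much of its safety budget to spend on each query, and the larger expenditure wins. The incumbent's only remaining advantage is that it can give the ideal answer exactly. The full proof is in Appendix C. ∎

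## 5 Deriving a Catch-up Guarantee for General Learning Problems

Call round $t$ *$\sigma$-open* if $|a_t-y_t|\ge\sigma$.

**Theorem 5.** *Suppose $\varphi<1$. For every $A$ and $\eta\in(0,1)$, there is $K=K(A,D,\nu,\eta)$ with the following property. Fix $s\in(0,1]$. For each horizon $T$, the entrant has a strategy with no initial data such that, for all $P$ and $f$ satisfying Assumption 2 and all sufficiently large $T$, the following hold with probability $1-1/T$ against every incumbent, even one that knows $f$.*

*(a) The entrant wins all but $\eta T$ of the users on which the incumbent's error exceeds $Ks^{-\varphi/(1-\varphi)}T^{-\nu/2}$.*

*(b) If $Q$ of the rounds are $sT^{-\nu/2}$-open, then $W_T\ge K^{-D}s^{D/(1-\varphi)}(Q-\eta T)$.*

To exclude the entrant, the incumbent must therefore have error $o(T^{-\nu/2})$ on almost every query. By Theorem 2(b), the statement fails for $\varphi>1$.

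### 5.1 The ladder algorithm

The parameters are $\sigma>0$, radii $\varepsilon_i=2^i\varepsilon_0\ge\sigma$ for $0\le i\le J$, and probabilities $q_0,\dots,q_J>0$. Each level $i<J$ keeps weights $\omega_i$ on $\mathcal G$, initially equal to $\pi$. Each round has three steps.

1. Set $c_J=0$. For $i<J$, find the first $g\in\mathcal G$ such that more than half of the $\omega_i$-weight predicts within $2\varepsilon_i$ of $g(x_t)$, and set $c_i=g(x_t)$. If there is none, set $c_i=0$.
2. Draw level $i$ with probability $q_i$. Answer uniformly in the ball of radius $4\varepsilon_i$ around $c_i$.
3. If $i\ge1$, the entrant wins, and $|b_t-y_t|<\sigma$, then halve $\omega_{i-1}(g)$ for every $g$ with $|g(x_t)-y_t|>\varepsilon_{i-1}$.

Each level thus wins data for the level below. Coarse levels rarely win, but the levels they train need few labels.

### 5.2 The cost of catching up

Call level $i<J$ *accurate* in a round if more than half of its weight predicts within $\varepsilon_i$ of $y_t$. Call level $J$ accurate if $|y_t|\le\varepsilon_J$. Put $p_i=q_i(\sigma/4\varepsilon_i)^D$.

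**Lemma 6.** *Fix $f$ and $g_0,\dots,g_{J-1}\in\mathcal G$, and set $g_J=0$. Let $m_i$ count the rounds $t\le T$ with $|g_i(x_t)-y_t|>\varepsilon_i$. With probability $1-2Je^{-\ell}$, the number of $\sigma$-open rounds in which level $0$ is inaccurate is at most*
$$7\sum_{i\le J}m_i+6\sum_{i<J}\frac{\ln(1/\pi(g_i))+\ell}{p_{i+1}}.$$

*Proof.* If level $i<J$ is accurate, step 1 finds a function $g$. Two majorities intersect, so $|c_i-y_t|\le3\varepsilon_i$. This bound also holds when level $J$ is accurate.

Call it a *hit at level $i$* when level $i$ is drawn and $|b_t-y_t|<\sigma$. Given the past, $x_t$ and $a_t$, a hit at level $i$ has probability at most $p_i$. It has probability exactly $p_i$ if level $i$ is accurate. In a $\sigma$-open round, a hit is a win.

Let $K_i$ count the $\sigma$-open rounds in which level $i+1$ is accurate and level $i$ is not. Let $U_i$ count those among them with a hit at level $i+1$. Each of these hits multiplies the total weight of level $i$ by at most $3/4$. If $\omega_i(g_i)$ is halved $M_i$ times, then
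$$\pi(g_i)2^{-M_i}\le(3/4)^{U_i}.$$
By Fact 7 in Appendix A, with probability $1-2e^{-\ell}$,
$$U_i\ge(1-1/e)p_{i+1}K_i-\ell,\qquad M_i\le(e-1)p_{i+1}m_i+\ell.$$
Together these give $K_i\le7m_i+6(\ln(1/\pi(g_i))+\ell)/p_{i+1}$. Every $\sigma$-open round in which level $0$ is inaccurate is counted by $m_J$ or by some $K_i$. ∎

Up to the factors $q_i$, scale $\varepsilon$ costs about $\varepsilon^{-2/\nu}(\varepsilon/\sigma)^D$ rounds. When $D<2/\nu$, the finest scale dominates the sum. Learning from won users then costs only a constant factor more than the description length. Appendix D makes this precise.

## 6 Discussion

We showed that the data feedback loop creates a permanent barrier when $D\nu>2$ and only a delay when $D\nu<2$.

**Potential implications for regulation.** Below the transition, an entrant can survive without help, although standard training may not achieve this. Above it, a one-time transfer of data secures a lasting share only if it is a constant fraction of the incumbent's dataset. A binding common safety standard works in both regimes. The answers that users actually pick have average safety loss at most $\tau_I+\tau_E$. A regulator can therefore make this loss arbitrarily small while bringing the entrant's share arbitrarily close to $1/2$.

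**Limitations.** We do not settle the critical case $D\nu=2$ or find the optimal constant in Theorem 2(a). The ladder algorithm is not computationally efficient. The barrier in Theorem 2(b) is proved under Assumption 1, and it relies on noiseless labels, exact user comparisons and private answers. We also omit prices and operating costs. Finally, $D$ counts independent directions in which an answer can be wrong, and its value for language models is an empirical question.

## References

- G. Aridor, Y. Mansour, A. Slivkins, Z. S. Wu. Competing bandits: The perils of exploration under competition. arXiv:2007.10144, 2020.
- W. B. Arthur. Competing technologies, increasing returns, and lock-in by historical events. *Economic Journal*, 1989.
- O. Ben-Porat, M. Tennenholtz. Best response regression. *NeurIPS*, 2017.
- N. Cesa-Bianchi, P. Gaillard, C. Gentile, S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.
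- S. Dean, M. Curmei, L. Ratliff, J. Morgenstern, M. Fazel. Multi-learner risk reduction under endogenous participation dynamics. arXiv:2206.02667, 2022.
- E. Drinea, A. Frieze, M. Mitzenmacher. Balls and bins models with feedback. *SODA*, 2002.
- A. Ginart, E. Zhang, Y. Kwon, J. Zou. Competing AI: How does competition feedback affect machine learning? *AISTATS*, 2021.
- A. Hagiu, J. Wright. Data-enabled learning, network effects, and competitive advantage. *RAND Journal of Economics*, 2023.
- S. Hart. Allocation games with caps: From Captain Lotto to all-pay auctions. *International Journal of Game Theory*, 2016.
- D. Helmbold, N. Littlestone, P. Long. Apple tasting. *Information and Computation*, 2000.
- M. Jagadeesan, M. I. Jordan, J. Steinhardt. Safety vs. performance: How multi-objective learning reduces barriers to market entry. arXiv:2409.03734, 2024.
- N. Littlestone, M. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.
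- A. Liu, R. Paes Leme, J. Schneider. Optimal contextual pricing and extensions. *SODA*, 2021.
- R. Myerson. Incentives to cultivate favored minorities under alternative electoral systems. *American Political Science Review*, 1993.
- A. Narang, S. Dean, L. Ratliff, M. Fazel. Dynamics of learning under user choice: Overspecialization and peer-model probing. arXiv:2602.23565, 2026.
- J. Prüfer, C. Schottmüller. Competing with big data. *Journal of Industrial Economics*, 2021.
- J. Su, S. Dean. Learning from streaming data when users choose. arXiv:2406.01481, 2024.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Facts and Lemmas

Under Assumption 1, rescale coordinates so that $y=\theta z$. Here $z$ has i.i.d. standard Gaussian coordinates, and $\theta_{ji}\sim\mathcal N(0,\lambda_i)$ with $\lambda_i=i^{-1-\nu}$. Write $\|\cdot\|$ for the Frobenius norm and $\Lambda=\operatorname{diag}(\lambda_i)$. Split $\theta=\theta_{\le k}+\theta_{>k}$ by columns.

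Since $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$, we have $\mathbb E\exp(k^{1+\nu}\|\theta_{>k}\|^2/4)\le e^{Dk/(2\nu)}$. Hence
$$\Pr\big(\|\theta_{>k}\|^2>Ck^{-\nu}\big)\le e^{-k}.\tag{1}$$

**Fact 7.** *Let $\xi_1,\dots,\xi_T$ be adapted indicators, and let $\mu$ be the sum of their conditional means. Each of the bounds $\sum\xi_t\le(e-1)\mu+\ell$ and $\sum\xi_t\ge(1-1/e)\mu-\ell$ fails with probability at most $e^{-\ell}$.*

This follows from Markov's inequality, because $\mathbb E\exp(s\sum\xi_t-(e^s-1)\mu)\le1$ for $s=\pm1$.

**Lemma 8 (no answer beats the scaling law).** *Let $z$ be a fresh query. Let $\mathcal H$ be generated by earlier queries, the labels of a fixed set of at most $m$ of them, and randomness independent of $\theta$ and the queries. If $b$ is determined by $\mathcal H$ and $z$, then*
$$\Pr(|b-\theta z|\le r\mid\mathcal H)\le Cr^D(m+1)^{\varphi}.$$
*Consequently, $\mathbb E[|b-\theta z|^{-p}\mid\mathcal H]\le C_p(m+1)^{p\nu/2}$ for $0<p<D$.*

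*Proof.* Let $\Pi$ project onto the orthogonal complement of the vectors $\Lambda^{1/2}z'$, where $z'$ ranges over the labelled queries. Given $\mathcal H$ and $z$, the label $\theta z$ is Gaussian with covariance $S^2I_D$, where $S=|\Pi\Lambda^{1/2}z|$. A ball of radius $r$ therefore has conditional probability at most $C(r/S)^D$.

The operator $\Lambda^{1/2}\Pi\Lambda^{1/2}$ differs from $\Lambda$ by rank at most $m$, so its $j$th eigenvalue is at least $\lambda_{m+j}$. Put $d=m+D+1$. Given $\mathcal H$, the variable $S^2$ stochastically dominates $\lambda_{m+d}\chi^2_d$. We have $d\lambda_{m+d}\ge c(m+1)^{-\nu}$, and
$$\mathbb E(\chi_d^2/d)^{-D/2}=(d/2)^{D/2}\,\Gamma\big(\tfrac{d-D}2\big)\big/\Gamma\big(\tfrac d2\big)$$
is bounded over $d\ge D+1$. This proves the first claim. The second follows by integrating the tail. ∎

**Lemma 9 (least squares tolerates deletions).** *Fix $\theta$, $\alpha\in(0,1]$ and $1\le k\le c\alpha^2M$, and draw $M$ i.i.d. queries. With probability $1-2e^{-c\alpha^2M}$, the following holds for every subset $S$ of at least $\alpha M$ of them. The least-squares fit $\hat\theta$ on $S$ with the first $k$ features satisfies $\|\hat\theta-\theta\|\le C\alpha^{-3/2}\|\theta_{>k}\|$.*

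*Proof.* For unit vectors $v\in\mathbb R^k$, the slabs $\{z:|\langle v,z_{\le k}\rangle|\le\alpha/4\}$ have probability below $\alpha/4$. They form a class of VC dimension $O(k)$. The expected uniform deviation of their empirical frequencies is thus $O(\sqrt{k/M})$ [Vershynin, 2018, Theorem 8.3.23]. By the bounded differences inequality, with probability $1-e^{-c\alpha^2M}$ every slab contains at most $\alpha M/2$ queries. Then $\sum_{z\in S}\langle v,z_{\le k}\rangle^2\ge\alpha^3M/32$ for all $v$ and $S$.

By Bernstein's inequality, with probability $1-e^{-cM}$ the sum of $|\theta_{>k}z|^2$ over all $M$ queries is at most $2M\|\theta_{>k}\|^2$. Least squares is an orthogonal projection, so
$$\frac{\alpha^3M}{32}\|\hat\theta-\theta_{\le k}\|^2\le\sum_{z\in S}|(\hat\theta-\theta_{\le k})z|^2\le\sum_{z\in S}|\theta_{>k}z|^2\le2M\|\theta_{>k}\|^2.\qquad∎$$

## B Proofs for Sections 3, 4.1 and 4.2

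### B.1 The entrant's strategy

**Lemma 10.** *Suppose $\varphi<1$ and $n=0$, and fix $u\in(0,1]$. Consider a block of $T$ consecutive rounds $t$, each satisfying $N+t\le3T/u$. For large $T$, a polynomial-time strategy wins at least $cu^{\varphi/(1-\varphi)}T$ of them with probability $1-1/T$. This holds even if the incumbent sees all past labels.*

*Proof.* Set $s=cu^{\nu/2}$ and $\sigma=sT^{-\nu/2}$. Apply Lemma 8 with all past labels and all past randomness in $\mathcal H$. For small $c$, each round fails to be $\sigma$-open with conditional probability at most $1/100$.

**The strategy.** Let $R\ge1$ be chosen below, independently of $T$. Put
$$\varepsilon_i=2^iR\sigma,\qquad \zeta=(1-\varphi)/\nu,\qquad T_i=\lfloor(1-2^{-\zeta})2^{-\zeta i}T\rfloor.$$
Let $J$ be least with $\varepsilon_J\ge\ln T$. Run stages $i=J,J-1,\dots,0$ of lengths $T_i$, starting from $\hat\theta_J=0$. These lengths sum to at most $T$.

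In stage $i$, answer uniformly in the ball of radius $11\varepsilon_i$ around $\hat\theta_iz_t$. *Keep* a round if it is won and $|b_t-y_t|<\sigma$. Let $p_i=(\sigma/11\varepsilon_i)^D$ and $\mu_i=p_iT_i$. For $i\ge1$, obtain $\hat\theta_{i-1}$ by least squares on the rounds kept in stage $i$, using $\lfloor c\mu_i\rfloor$ features.

We have $2^J=O(T^{\nu/2}\ln T)$ and $(D+\zeta)\nu/2=(1+\varphi)/2<1$. Thus, for large $T$ and all $i\le J$,
$$\mu_i\ge cR^{-D}2^{-(D+\zeta)i}T\ge T^{(1-\varphi)/3}.\tag{2}$$

**The kept sample.** We show by downward induction that $\|\hat\theta_i-\theta\|\le\varepsilon_i$. For $i=J$ this fails with probability at most $e^{-c\ln^2T}$. Suppose it holds at stage $i$.

Call a round *covered* if $|\hat\theta_iz_t-y_t|\le10\varepsilon_i$. By Markov's inequality, given $\theta$ and the past, a round is uncovered with probability at most $1/100$. Given also $z_t$ and $a_t$, the event $|b_t-y_t|<\sigma$ has probability at most $p_i$, with equality on covered rounds.

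For the analysis, *mark* every round with $|b_t-y_t|<\sigma$. On uncovered rounds, add marks with an auxiliary coin so that the conditional probability of a mark is always exactly $p_i$. The marks are then i.i.d. and independent of $\theta$ and of the queries. Given $\theta$ and the marks, the marked queries are therefore i.i.d. Gaussian. Every kept round is marked. Every marked round that is covered and $\sigma$-open is kept.

Apply Fact 7 three times with $\ell=\mu_i/20$. Except with probability $3e^{-\mu_i/20}$:

- there are $M\ge\mu_i/2$ marks;
- at most $\mu_i/8$ marked rounds are uncovered;
- at most $\mu_i/8$ marked rounds are not $\sigma$-open.

The last bound uses the filtration of Lemma 8, which does not reveal $\theta$. It follows that at least $M/2\ge\mu_i/4$ rounds are kept.

**The induction step.** Lemma 9 with $\alpha=1/2$, together with (1) and (2), gives
$$\|\hat\theta_{i-1}-\theta\|\le C\mu_i^{-\nu/2}\le C'R^{\varphi}2^i\sigma/s$$
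except with probability $Ce^{-c\mu_i}$. Take $C'\ge1$ and $R=(2C'/s)^{1/(1-\varphi)}$. The right side then equals $\varepsilon_{i-1}$.

Stage $0$ wins at least $\mu_0/4\ge cR^{-D}T\ge c'u^{\varphi/(1-\varphi)}T$ users. By (2), the total failure probability is below $1/T$ for large $T$. ∎

*Proof of Theorems 2(a) and 3(a).* Theorem 3(a) is Lemma 10 applied to the first $T$ rounds. For Theorem 2(a), run the strategy with $u=1$ afresh on each block $(2^j,2^{j+1}]$. The lemma applies once $2^j$ is large and at least $N$. The failure probabilities sum to $O(1/N)$, and almost surely only finitely many blocks fail. At any time $T\ge2$, the last completed block has length greater than $T/4$. Both claims follow. ∎

### B.2 The incumbent's guarantee

Let $\hat\theta_t$ be the model of the least-squares incumbent in round $t$. Apply Lemma 9 with $\alpha=1/2$, and (1), for every $M=N+t-1$. This gives an event $\mathcal E$ of probability $1-Ce^{-cN}$ on which
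$$\|\hat\theta_t-\theta\|\le C_0(N+t)^{-\nu/2}\tag{3}$$
holds in every round with $W_{t-1}\le(N+t-1)/2$.

Let $e_t=|a_t-y_t|$ if (3) holds, and $e_t=0$ otherwise. Since $z_t$ is fresh, for every $r>0$,
$$\mathbb E[e_t^r\mid\theta,\text{past}]\le C_r(N+t)^{-r\nu/2}.\tag{4}$$

**Lemma 11.** *Let $0<\psi<\varphi$, $1\le k\le N/2$ and $T\le\infty$. For every entrant strategy,*
$$\Pr(W_T\ge k,\ \mathcal E)\le\Big(\frac{C_\psi(n+k)^\psi}{k}\sum_{t\le T}(N+t)^{-\psi}\Big)^k.$$

*Proof.* Fix rounds $t_1<\dots<t_k$. Simulate the entrant using its true initial data, its random seed and the true queries. Tell the simulation that it wins exactly these rounds, and give it their true labels. Let $d_j$ be the error of its answer in round $t_j$.

Let $\mathcal H_j$ be generated by the entrant's initial data and seed, the queries before $t_j$, and $y_{t_1},\dots,y_{t_{j-1}}$. These $\sigma$-fields increase, and $d_1,\dots,d_{j-1}$ are $\mathcal H_j$-measurable. Put $p=2\psi/\nu<D$, and choose $p'\in(p,D)$. The labelled set in $\mathcal H_j$ is fixed, so Lemma 8 and iterated conditioning give
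$$\mathbb E\prod_jd_j^{-p'}\le\big(C(n+k)^{p'\nu/2}\big)^k.$$
Define $r$ by $1/r+1/p'=1/p$. Iterating (4) in the real market gives
$$\mathbb E\prod_je_{t_j}^r\le\prod_jC(N+t_j)^{-r\nu/2}.$$

Suppose $\mathcal E$ holds and $t_1,\dots,t_k$ really are the first $k$ wins. Then the simulation agrees with the real entrant through round $t_k$, and (3) holds in these rounds. Hence $d_j\le e_{t_j}$ for all $j$. By Hölder's inequality, this event has probability at most
$$\mathbb E\prod_j(e_{t_j}/d_j)^p\le\prod_jC_\psi\Big(\frac{n+k}{N+t_j}\Big)^{\psi}.$$
Sum over increasing tuples and use $k!\ge(k/e)^k$. ∎

*Proof of Theorem 2(b).* Choose $\psi\in(1,\varphi)$, so that $\sum_{t\ge1}(N+t)^{-\psi}\le N^{1-\psi}/(\psi-1)$. Take $k=\lfloor cN\rfloor\ge n$ and $T=\infty$. The bound of Lemma 11 is then at most $(Cc^{\psi-1})^k$, which is at most $2^{-k}$ for small $c$.

With $k=1$, the bound is $C_\psi(n+1)^\psi N^{1-\psi}$. If $n\le N^{1-1/\varphi-\eta}$, this tends to zero for $\psi$ close enough to $\varphi$.

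The first bound shows that $N_E^*(N)>cN$ for large $N$. Exchanging the two companies shows that an entrant with $n\ge N/c$ labels can, with high probability, win all but finitely many users. Thus $N_E^*(N)=\Theta(N)$. ∎

*Proof of Theorem 3(b).* For $n=0$ and large $N$, the bound of Lemma 11 is at most $(C_\psi u(k/N)^{\psi-1})^k$. This is at most $2^{-k}$ for $k=\lceil(2C_\psi u)^{1/(1-\psi)}N\rceil$. Hence $W_T/T\le C'_\psi u^{\psi/(1-\psi)}$ with probability tending to one, provided $k\le N/2$. If instead $k>N/2$, then $u$ is bounded below by a constant, and the same inequality is trivial after enlarging $C'_\psi$. Take $\psi$ close to $\varphi$. ∎

### B.3 Proof of Proposition 1

Condition on $\theta$. Its $D$th singular value $\varrho$ is almost surely positive. Let $\tilde\theta_t$ be the entrant's rescaled model in round $t$. Let $t^*$ be the first round in which $\|\tilde\theta_t\|>\varrho/2$ or (3) fails.

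For $t<t^*$, the entrant's residual is conditionally Gaussian with covariance at least $\varrho^2I_D/4$. Its norm $d_t$ therefore has bounded negative moments of each order below $D$. A win requires $d_t\le e_t$. It moves $\tilde\theta_t$ by at most $e_t|\Sigma z_t|$, where $\Sigma=\operatorname{diag}(i^{-1-\gamma})$ and $|\Sigma z_t|$ has finite moments of all orders.

Choose $p\in(0,D)$ with $(p+1)\nu>2$, and bound the indicator of a win by $(e_t/d_t)^p$. By Hölder's inequality and (4), the conditional probability of a win is $O((N+t)^{-p\nu/2})$. Likewise, the conditional expected step length is $O((N+t)^{-(p+1)\nu/2})$. So both
$$\sum_{t<t^*}\|\tilde\theta_{t+1}-\tilde\theta_t\|\qquad\text{and}\qquad\sum_{t<t^*}\frac{\mathbf 1\{\text{the entrant wins round }t\}}{N+t}$$
have conditional expectation tending to zero as $N\to\infty$.

Averaging over $\theta$, with probability tending to one the first sum is below $\varrho/2$, the second is below $1/2$, and $\mathcal E$ holds. The second bound gives $W_t\le(N+t)/2$ for $t<t^*$. Neither stopping condition can then occur, so $t^*=\infty$. Kronecker's lemma applied to the second sum gives $W_T/T\to0$. ∎

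## C Proof of Theorem 4

Condition on the rescaled targets $\theta,\theta'$. The conflict $w$ has a continuous law with unbounded support. The ratio defining $V$ is continuous, nonpositive for $v\le\tau_I$, and positive for large $v$. It tends to zero as $v\to\infty$. So it attains its maximum $V>0$ at some $v$, which we fix. Write $F=F(v)$ and $G=G(v)$.

We repeatedly use the martingale strong law: for variables with bounded conditional variances, the running average and the running average of the conditional means differ by $o(1)$ almost surely.

**Part (a): learning.** In round $t$, with probability $1/\ln(t+2)$, the entrant *explores* by answering $\mathcal N(0,I_D)$. After round $T$ it fits both targets by least squares on all won rounds, using $\lfloor\sqrt T\rfloor$ features.

Suppose the incumbent complies. Since $\tau_I<L^*$, there are $\sigma,R>0$ such that $h(w)=\min\{(\sqrt w-\sigma)_+^2,R\}$ has mean greater than $\tau_I$. In a round that is not $\sigma$-open, $|a_t-y'_t|^2\ge h(w_t)$. Therefore
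$$R\cdot\#\{\sigma\text{-open rounds }t\le T\}\ge\sum_{t\le T}\big(h(w_t)-|a_t-y'_t|^2\big),$$
so the open rounds have positive lower density. For large enough $R'$, so do the open rounds with $|y_t|\le R'$.

Exploration wins each such round with conditional probability $\Omega(1/\ln(t+2))$. Fact 7 with $\ell=2\ln T$ and the Borel–Cantelli lemma give $W_T\ge T/\ln^2T$ for all large $T$. Now apply Lemma 9 with $\alpha=1/\ln^2T$, together with (1) and Borel–Cantelli. Both estimation errors are $O(T^{-\nu/4}\ln^3T)$, which tends to zero.

Let $\hat y_t,\hat y'_t$ be the two predictions, and put $\epsilon_t=|\hat y_t-y_t|+|\hat y'_t-y'_t|$. Each squared prediction error equals the squared estimation error times a variable with conditional mean $1$ and variance at most $2$. Hence $T^{-1}\sum_{t\le T}\epsilon_t^2\to0$. The estimate $\hat w_t=|\hat y_t-\hat y'_t|^2$ satisfies $|\sqrt{\hat w_t}-\sqrt{w_t}|\le\epsilon_t$. So the averages of $\min(\hat w_t,v)$ and $\frac12\min(\hat w_t,v)^2$ converge to $F$ and $G$.

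**Part (a): answering.** Let $\mu_E=1/\max\{v,G/\tau_E\}$. When not exploring, the entrant draws $U$ with density $\mu_E$ on $[0,v]$ and the remaining mass at $\infty$. It answers
$$b_t=\begin{cases}\hat y'_t+\sqrt{U/\hat w_t}\,(\hat y_t-\hat y'_t)&\text{if }U<\hat w_t,\\ \hat y'_t&\text{otherwise.}\end{cases}$$
The conditional mean of $|b_t-\hat y'_t|^2$ is $\frac12\mu_E\min(\hat w_t,v)^2$, whose average tends to $\mu_EG\le\tau_E$. Replacing $\hat y'_t$ by $y'_t$ does not change the limit, by Minkowski's inequality. Exploration has conditional expected cost $O(1/\ln t)$ per round. So the entrant complies.

Let $k_t=|a_t-y'_t|^2$. The incumbent's error is at least $\sqrt{w_t}-\sqrt{k_t}$. If $U<\hat w_t$, the entrant's error is at most $\sqrt{w_t}-\sqrt U+2\epsilon_t$. The entrant therefore wins whenever it does not explore and $(\sqrt{k_t}+2\epsilon_t)^2<U<\hat w_t$. This has conditional probability at least
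$$\mu_E\big(\min(\hat w_t,v)-(\sqrt{k_t}+2\epsilon_t)^2\big)-1/\ln(t+2).$$
Averaging gives $\liminf W_T/T\ge\mu_E(F-\tau_I)=V$.

**Part (b).** Let $q=\Pr(w\ge v)>0$, so that $F'(v)=q$ and $G'(v)=vq$. The function
$$x\mapsto F(x)-\tau_I-V\max\{x,G(x)/\tau_E\}$$
is a minimum of two continuously differentiable functions, and it attains its maximum $0$ at $v$. Some convex combination of the derivatives of the active functions therefore vanishes. That is, there is $\kappa\in[0,1]$ with
$$F-\tau_I=V\big(\kappa v+(1-\kappa)G/\tau_E\big),\qquad q=V\big(\kappa+(1-\kappa)vq/\tau_E\big).$$
Set $\mu_I=(1-\kappa)V/\tau_E$. Then $(1-\mu_Iv)q=\kappa V\ge0$.

The incumbent draws $U$ with density $\mu_I$ on $[0,v]$ and the remaining mass at $\infty$. It spends
$$k=\begin{cases}\min(U,w)&\text{if }w<v,\\ U&\text{if }w\ge v\text{ and }U<\infty,\\ 0&\text{otherwise,}\end{cases}$$
by answering $y'+\sqrt{k/w}\,(y-y')$. Given $w$, its mean spending is $w-\mu_Iw^2/2$ if $w<v$, and $\mu_Iv^2/2$ otherwise. Hence
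$$\mathbb Ek=F-\mu_IG-(1-\mu_Iv)vq=\tau_I,$$
and the incumbent complies.

Almost surely the entrant never answers $y_t$ exactly. Indeed, under the prior, $\theta+\theta'$ is independent of $\theta-\theta'$ and is distributed as a multiple of $\theta$. So Lemma 8 applies to it even if the entrant knows $\theta-\theta'$ and all past labels.

An entrant spending $k'=|b_t-y'_t|^2$ has error at least $\sqrt w-\sqrt{k'}$, while the incumbent's error is $\sqrt w-\sqrt k$. The entrant can thus win only if $k\le k'$ and $k<w$. Over the draw of $U$, this has probability at most
$$\mu_Ik'+(1-\mu_Iv)\mathbf 1\{w\ge v\}.\tag{5}$$
Averaging gives $\limsup W_T/T\le\mu_I\tau_E+\kappa V=V$.

**Part (c).** Fix $s\in(0,1)$, and take $v$, $\mu_E$ and $U$ from part (a) for thresholds $(\tau,\tau)$. The spending rule $k'=sU$ if $U<w$, and $k'=0$ otherwise, has mean at most $s\tau$. Let $k$ be the incumbent's rule from part (b) for thresholds $(s\tau,s\tau)$, with independent randomness. Then
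$$\Pr(k<k')\ge\mu_E\,\mathbb E[\min(w,v)-k/s]=V(\tau,\tau).$$
Since $k'<w$, the bound (5) shows that this probability is at most $V(s\tau,s\tau)$. This proves monotonicity.

For every $v$ we have $F(v)-\tau\le F(v)^2/(4\tau)\le G(v)/(2\tau)$, so $V(\tau,\tau)\le1/2$. Taking $v=2\tau$ gives $V(\tau,\tau)\ge F(2\tau)/(2\tau)-1/2$, which tends to $1/2$ as $\tau\to0$. Finally, the maximizer exceeds $\tau$, so $V(\tau,\tau)\le(L^*-\tau)/\tau$. This tends to zero as $\tau\to L^*$. ∎

## D Proofs for Section 5

*Proof of Theorem 5.* Since $D<2/\nu$, we can choose $\zeta\in(0,1)$ with $D+\zeta<2(1-\zeta)/\nu$. Let $h\le1/2$ be small and $R_0\ge1$ be large. Set
$$\sigma=sT^{-\nu/2},\qquad R=R_0s^{-1/(1-\varphi)},\qquad\varepsilon_0=R\sigma,\qquad r_i=h2^{-\zeta i}\varepsilon_i,\qquad\ell=2\ln T.$$
Let $J$ be least with $r_J\ge\ln T$. Run the ladder algorithm with $q_i=h(1-2^{-\zeta})2^{-\zeta i}$ for $i\ge1$. The remaining probability is $q_0\ge1-h$.

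For $i<J$, let $g_i$ attain $H_f(r_i)$. For large $T$, the function $g_J=0$ is within $r_J$ of $f$. By Markov's inequality, each round counts toward $m_i$ with probability at most $h^22^{-2\zeta i}$. Fact 7 then gives $\sum_im_i\le Ch^2T+O(\ln^2T)$.

Next, $1/p_{i+1}\le Ch^{-1}R^D2^{(D+\zeta)i}$. By the choice of $\zeta$, summing a geometric series gives
$$\sum_{i<J}\frac{Ar_i^{-2/\nu}}{p_{i+1}}\le CAh^{-1-2/\nu}R^{D-2/\nu}\sigma^{-2/\nu}=CAh^{-1-2/\nu}R_0^{D-2/\nu}\,T.$$
This is at most $hT$ if $R_0$ is large enough in terms of $A,h,D,\nu$. Since $2^{(1-\zeta)J}=O(T^{\nu/2}\ln T)$, the choice of $\zeta$ also gives
$$(B+\ell)\sum_{i<J}1/p_{i+1}=o(T).$$
By Lemma 6, level $0$ is therefore accurate in all but $ChT$ of the $\sigma$-open rounds.

For (a), whenever level $0$ is accurate and is drawn, the entrant's error is at most $7\varepsilon_0=7R_0s^{-\varphi/(1-\varphi)}T^{-\nu/2}$. By Fact 7, other levels are drawn at most $2hT+\ell$ times.

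For (b), every open round in which level $0$ is accurate is won with conditional probability at least $p_0\ge\frac12(4R)^{-D}$. Fact 7 gives $W_T\ge(1-1/e)p_0(Q-ChT)-\ell$.

Take $h$ to be a small multiple of $\eta$, and $K=16R_0$. Both claims follow for large $T$. The total failure probability is $O(Je^{-\ell})\le1/T$. ∎

**Assumption 1 implies Assumption 2.** For $k\ge1$ and $M\in\mathbb Z^{D\times k}$, put $g(z)=k^{-(1+\nu)/2}Mz_{\le k}$ in the dictionary with weight
$$\pi(g)=2^{-k}\prod_{j,i}\tfrac13(1+|M_{ji}|)^{-2}.$$
These weights sum to at most one. Round $\theta_{\le k}$ toward zero on this grid. By (1), almost surely the squared $L^2$ error is at most $Ck^{-\nu}$ for all large $k$.

Write $\theta_{ji}=\sqrt{\lambda_i}\,\xi_{ji}$ with $\xi_{ji}$ standard Gaussian. Then
$$\ln(1+|M_{ji}|)\le|\xi_{ji}|+\tfrac{1+\nu}2\ln(k/i).$$
The strong law of large numbers and $\sum_{i\le k}\ln(k/i)\le k$ give $\ln(1/\pi(g))\le Ck$ for all large $k$. Thus Assumption 2 holds with a deterministic $A$ and an almost surely finite $B$. ∎
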